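\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\BSTC}{\mathsf{BSTC}}
\newcommand{\WARP}{\mathsf{WARP}}
\newcommand{\Poss}{\mathrm{Poss}}
\newcommand{\Imp}{\mathrm{Imp}}
\newcommand{\Char}{\mathrm{Char}}
\newcommand{\Sing}{\mathsf{Sing}}
\newcommand{\Ord}{\mathsf{Ord}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\up}{{\uparrow}}
\newcommand{\down}{{\downarrow}}

\title{\bf The Decision Problem for Axioms of Choice Consistency\\ on Finite Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A choice on a finite set of alternatives selects a nonempty subset from every nonempty menu.
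By an axiom we mean any universal sentence about menus and items, written with the choice symbol, the Boolean set operators and the singleton.
Three questions arise about an axiom: whether it has models of every finite size (possibility), whether it implies another axiom (implication), and whether it defines a given type of behavior (characterization).
We determine when these questions are decidable, for every nonempty combination of the classical axioms $(\alpha)$, $(\beta)$, $(\gamma)$, $(\rho)$ taken as the background of the first two questions and as the target of the third.
Possibility is decidable exactly when the combination contains $(\alpha)$, or $(\gamma)$, or both $(\beta)$ and $(\rho)$.
Under $(\alpha)$ it is $\Sigma_2^p$-complete, although the number of alternatives at which an impossibility first appears has no elementary bound.
Implication is decidable exactly when the combination forces rationalizability by a partial order.
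Characterization is decidable exactly when the combination is equivalent to $\WARP$.
In fact, whether an axiom of size $k$ characterizes utility maximization can be tested on at most $2k^2$ alternatives, and this problem is $\Pi_2^p$-complete.
We also classify the three problems for all forms of $(m,n)$-rationalizability.

\medskip
\noindent\textbf{Keywords:} Decidability; choice; axioms of choice consistency; impossibility theorems; $\WARP$; interval orders.
\end{abstract}

\section{Introduction}

This paper asks how much of the axiomatic method of choice theory can be carried out by an algorithm.
A choice on a set $U$ assigns to each nonempty menu $A\subseteq U$ a nonempty set $c(A)\subseteq A$ of selected items.
Throughout, $U$ is finite and all menus are feasible.

Beginning with Samuelson~\cite{Sam38}, types of choice behavior have been described by \emph{axioms of consistency}, which are universal statements relating the selections made from different menus (see~\cite{Arr59,Sen71,AM81} and the survey~\cite{Mou85}).
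The classical ones are the following:
\begin{itemize}[nosep]
\item the contraction axiom $(\alpha)$ of Chernoff~\cite{Che54};
\item the expansion axioms $(\beta)$ and $(\gamma)$ of Sen~\cite{Sen71};
\item the replacement axiom $(\rho)$ of~\cite{CGGW16}, which is a form of Aizerman's condition.
\end{itemize}
Their combinations describe path independence, maximization of an acyclic relation, maximization of a partial order, and maximization of a utility function.
The last is equivalent to the weak axiom of revealed preference, $\WARP$.
When a new axiom is proposed, one wants to know whether it clashes with the accepted ones as soon as there are enough alternatives, what it implies in their presence, and whether it gives a new characterization of a known type of behavior.
We call these the problems of \emph{possibility}, \emph{implication} and \emph{characterization}.

Cantone, Giarlotta and Watson~\cite{CGW17} started the study of decision procedures in this area.
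They introduced a quantifier-free language $\BSTC$ and solved its satisfiability problem under each combination of $(\alpha)$ and $(\beta)$.
With Maugeri~\cite{CGMW23}, they later treated rationalizable choices.
Each of these procedures decides the universal consequences of one fixed system of axioms.
The conclusions of~\cite{CGW17} propose to go on to $(\gamma)$, $(\rho)$ and $(m,n)$-rationalizability, and to admit quantifiers, with the aim of reasoning automatically about properties of choices.
In social choice, Tang and Lin~\cite{TL09} and Geist and Endriss~\cite{GE11} prove impossibility theorems by a computer search over small universes.
Such a search gives no verdict as long as it keeps finding models.

Here the axioms themselves are the input: we allow the universal closure of any $\BSTC$-formula.
A fixed theory $\Gamma$ serves as the background for possibility and implication, and as the target for characterization.
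We obtain the following classification.

\begin{center}\small
\begin{tabular}{p{6.6cm}lll}
\hline
Theory $\Gamma$ & Possibility & Implication & Characterization\\
\hline
$\WARP$ (utility maximization) & in $\Sigma_2^p$ & decidable & $\Pi_2^p$-complete\\[2pt]
interval orders; semiorders; \newline $(m,n)$-rationalizability, $m\ge n\ge2$ & in $\Sigma_2^p$ & decidable & decidable\\[2pt]
partial orders, i.e., $(\alpha),(\gamma),(\rho)$; \newline $(m,1)$-rationalizability, $m\ge2$ & in $\Sigma_2^p$ & decidable & undecidable\\[2pt]
$(\beta)$ alone; $(\rho)$ alone & undecidable & undecidable & undecidable\\[2pt]
all other nonempty combinations of $(\alpha),(\beta),(\gamma),(\rho)$ & in $\Sigma_2^p$ & undecidable & undecidable\\
\hline
\end{tabular}
\end{center}

Two of the positive results deserve emphasis.
First, suppose that an axiom is compatible with $(\alpha)$ for every number of alternatives.
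Then both are satisfied by a rule, with a description of polynomial size, that selects items according to their positions in a list.
This puts possibility in $\Sigma_2^p$, whereas a search by increasing size may meet the first impossible universe only after a tower of exponentials.
Second, an axiom of size $k$ that characterizes utility maximization on at most $2k^2$ alternatives does so on all finite sets.
Nothing is assumed here about the axiom beyond its universal form.
By contrast, the axiomatizations of the classical propositional calculus cannot be recognized by an algorithm~\cite{LP49}.

Several of our tools come from earlier work.
The passage to order-invariant models is Ramsey's method for universal relational sentences~\cite{Ram30}.
It does not by itself give an algorithm here, because menus have unbounded size.
The selection of witnesses in a partial order is the selective filtration of modal logic~\cite{Fin85}.
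The negative results rest on domino problems~\cite{Ber66,GK72}.

Section~\ref{sec:prelim} recalls the notions of choice theory that we need.
Section~\ref{sec:rules} describes the positional rules that satisfy the classical axioms.
Section~\ref{sec:decision} defines the three problems and proves the classification.
Section~\ref{sec:concl} lists some open questions.

\section{Background on choice theory}\label{sec:prelim}

\begin{definition}
A \emph{choice} on a finite nonempty set $U$ is a map $c$ on the subsets of $U$ (\emph{menus}) such that $c(A)\subseteq A$, and $c(A)\neq\emptyset$ whenever $A\ne\emptyset$.
Its \emph{size} is $|U|$.
Its \emph{restriction} to a nonempty $U'\subseteq U$ is obtained by keeping only the menus contained in $U'$.
A class of choices is \emph{hereditary} if it is closed under isomorphism and restriction (cf.~\cite{GPW22}).
\end{definition}

The classical axioms read as follows, for all menus $A$ and $B$:
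\[
\begin{array}{ll}
(\alpha) & A\subseteq B\ \Longrightarrow\ A\cap c(B)\subseteq c(A)\\[2pt]
(\beta) & A\subseteq B\ \wedge\ c(A)\cap c(B)\ne\emptyset\ \Longrightarrow\ c(A)\subseteq c(B)\\[2pt]
(\gamma) & c(A)\cap c(B)\subseteq c(A\cup B)\\[2pt]
(\rho) & c(B)\subseteq A\subseteq B\ \Longrightarrow\ c(A)\subseteq c(B)\\[2pt]
\WARP & A\subseteq B\ \wedge\ A\cap c(B)\ne\emptyset\ \Longrightarrow\ c(A)=A\cap c(B).
\end{array}
\]
In~\cite{CGW17}, axiom $(\rho)$ has the equivalent form: if $c(A)\not\subseteq c(A\cup B)$, then $B$ meets $c(A\cup B)$.

\begin{definition}
Let $\succ$ be an acyclic relation on $U$. If $y\succ x$, we say that $y$ \emph{dominates} $x$. Put
\[
\up x=\{y:y\succ x\},\qquad \down x=\{y:x\succ y\},\qquad \max A=\{x\in A:\up x\cap A=\emptyset\}.
\]
A choice $c$ is \emph{rationalizable by $\succ$} if $c(A)=\max A$ for all $A$.
In that case $y\succ x$ if and only if $x\notin c(\{x,y\})$.
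\end{definition}

We use three standard facts~\cite{Arr59,Sen71,Mou85}.
A choice is rationalizable if and only if it satisfies $(\alpha)$ and $(\gamma)$.
It is rationalizable by a (strict) partial order if and only if it satisfies $(\alpha)$, $(\gamma)$ and $(\rho)$.
It is rationalizable by a weak order, that is, by a utility function, if and only if it satisfies $\WARP$, if and only if it satisfies $(\alpha)$ and $(\beta)$.

\begin{definition}[\cite{GW14,CGGW16}]
Write $x\succsim y$ when $y\succ x$ fails, and let $m\ge n\ge1$.
The \emph{$(m,n)$-Ferrers property} states that $x_1\succsim\dots\succsim x_m$ and $y_1\succsim\dots\succsim y_n$ imply $x_1\succsim y_n$ or $y_1\succsim x_m$.
A choice is \emph{$(m,n)$-rationalizable} if it is rationalizable by a relation with this property.
We denote this condition by $\R_{m,n}$.
\end{definition}

The condition $\R_{m,n}$ can only become stronger as $m$ and $n$ grow.
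Condition $\R_{1,1}$ is rationalizability, and $\R_{2,1}$ is rationalizability by a partial order.
Condition $\R_{2,2}$ is rationalizability by an \emph{interval order}~\cite{Fis70}.
In an interval order the sets $\up x$ are totally ordered by inclusion, and so are the sets $\down x$.
The conjunction of $\R_{2,2}$ and $\R_{3,1}$ is rationalizability by a \emph{semiorder}~\cite{Luc56}.
A failure of the $(m,1)$-Ferrers property gives $x_m\succ y_1\succ x_1$.
Hence all $(m,1)$-Ferrers properties hold in partial orders of \emph{height at most two}, namely those without a chain of three items.

\section{Positional rules}\label{sec:rules}

In this section we show that a hereditary class with members of every size contains choices of a very regular kind. We then describe these choices under the classical axioms.
A \emph{list} is a finite nonempty linearly ordered set, and $\N=\{0,1,2,\dots\}$.

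\begin{definition}
An item of a menu $A$ in a list has \emph{position} $(i,j)$ in $A$ if $i$ items of $A$ precede it and $j$ follow it.
A \emph{rule} is a set $D\subseteq\N^2$ that meets every diagonal $i+j=n$.
On each list it defines a choice $c_D$, which selects from a menu the items whose position belongs to $D$.
A rule \emph{satisfies} a property if $c_D$ has it on every list.
\end{definition}

Equivalently, a rule is a sequence of nonzero words $w_n\in\{0,1\}^n$, $n\ge1$, where $w_n$ marks the items selected from a menu of size $n$.

\begin{example}
The rule $\{(i,j):i<2\}$ selects the first two items, and satisfies $(\alpha)$ and $(\rho)$.
The rule $\{(i,j):0\le j-i\le1\}$ selects a median. Like every single-valued choice, it satisfies $(\beta)$.
\end{example}

The next lemma adapts the argument of~\cite{Ram30}.

\begin{lemma}\label{lem:ramsey}
A hereditary class has members of every size if and only if, for some rule $D$, it contains the choice $c_D$ on every list.
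\end{lemma}

\begin{proof}
Sufficiency is clear.
For necessity, fix $n$, take a large member of the class, and order its universe linearly.
Color each menu by the set of positions of its selected items.
By Ramsey's theorem, applied once for each size up to $n$, there are $n$ items on which the color of a menu depends only on its size.
So some sequence $(w_1,\dots,w_n)$ defines a member of the class on the list of length $n$.
By heredity, these sequences form a tree under the prefix relation.
The tree is infinite and finitely branching, and an infinite branch is the required rule.
\end{proof}

There are uncountably many rules. We single out some that have finite descriptions.

\begin{definition}
Let $\Theta$ be a finite set of positive integers, called \emph{thresholds}, and put $\langle i\rangle=|\{t\in\Theta:t\le i\}|$.
The \emph{signature} of $(i,j)$ is $(\langle i\rangle,\langle j\rangle,\langle i+j\rangle)$.
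A rule $D$ is \emph{$\Theta$-definable} if membership in $D$ depends only on the signature.
It is \emph{$\Theta$-definable up to $n$} if this holds among the pairs with $i+j<n$, that is, on menus with at most $n$ items.
We call $D$ \emph{tame} if there is $\nu\in\{1,2,\dots,\infty\}$ such that:
\begin{enumerate}[label=(\alph*),nosep]
\item for some $\Theta$ with $|\Theta|\le3$, the rule $D$ is $\Theta$-definable up to every $n<\nu$;
\item if $\nu$ is finite, then $D$ is $\Theta'$-definable for some $\Theta'$ with $|\Theta'|\le9\nu$.
\end{enumerate}
\end{definition}

Tameness bounds the number of thresholds, but not their magnitude.

\subsection{Rules satisfying $(\alpha)$}

\begin{theorem}\label{thm:alpha}
Every rule satisfying $(\alpha)$ is tame.
\end{theorem}

\begin{proof}
A selected item stays selected when other items are deleted, so $D$ is downward closed in $\N^2$.
Let $\nu$ be the least size of a menu with a rejected item, or $\infty$ if there is none.
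Then (a) holds with $\Theta=\emptyset$.

If $\nu$ is finite, take $(a,b)\notin D$ with $a+b+1=\nu$.
No pair with $i\ge a$ and $j\ge b$ is in $D$.
Every other pair lies on one of the $a+b$ lines obtained by fixing $i<a$ or fixing $j<b$.
Each of these lines meets $D$ in an initial segment.
Let $\Theta'$ consist of $1,\dots,\nu$ and the finite positive lengths of these segments.
Then $D$ is $\Theta'$-definable and $|\Theta'|\le2\nu$.
\end{proof}

\subsection{Rules satisfying $(\gamma)$}

\begin{theorem}\label{thm:gamma}
Every rule satisfying $(\gamma)$ is tame.
\end{theorem}

\begin{proof}
Let $(i,j)\in D$ with $i\ge1$.
A menu in which $x$ has position $(i+1,j)$ is the union of two menus in which $x$ has position $(i,j)$.
Hence $(i+1,j)\in D$.
Symmetrically, $(i,j)\in D$ and $j\ge1$ imply $(i,j+1)\in D$.
Thus $D$ meets each ray $\{i\}\times\{1,2,\dots\}$ and each ray $\{1,2,\dots\}\times\{j\}$ in a final segment, possibly empty.
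Also $(0,0)\in D$.

Let $\nu$ be the least value of $a+b+1$ over the pairs $(a,b)\in D$ with $a,b\ge1$, or $\infty$ if there is no such pair.
For (a), take the threshold $1$ and the starting points of the segments on the two axes.
If $\nu$ is attained at $(a,b)$, then $D$ contains all pairs with $i\ge a$ and $j\ge b$.
For (b), take $1,\dots,\nu$ and the starting points of the segments on the $a+b$ rays with $i<a$ or $j<b$ fixed.
\end{proof}

\subsection{Rules satisfying $(\beta)$ and $(\rho)$}

\begin{theorem}\label{thm:betarho}
Every rule satisfying both $(\beta)$ and $(\rho)$ is tame.
\end{theorem}

\begin{proof}
We compare words letter by letter.
Let $w'$ be obtained from $w_{n+1}$ by deleting one letter.
By $(\rho)$, we have $w_n\le w'$ if the deleted letter is $0$.
By $(\beta)$, we have $w_n\le w'$ if $w_n$ and $w'$ have a $1$ in the same place.

Let $\nu$ be the least $n$ such that $w_n$ contains at least two $1$'s, or $\infty$ if there is none.
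For $n+1<\nu$, deleting any $0$ from $w_{n+1}$ must give exactly $w_n$.
So the unique $1$ is at an end of the word, and at the same end for all lengths below $\nu$.
This gives (a) with $\Theta=\{1\}$.

Let $\nu$ be finite and $n\ge4\nu$.
Call the places $\nu+1,\dots,n-\nu$ of $w_n$ its \emph{middle}.
Two middle items at distance at least $\nu$ are both selected from a suitable submenu of size $\nu$, because there are enough items before, between and after them.
By $(\beta)$, they carry the same letter in $w_n$.
The two ends of the middle are at distance at least $\nu$, and every middle place is at distance at least $\nu$ from one of them.
Therefore
\[
w_n=u_n\,b_n^{\,n-2\nu}\,v_n,\qquad\text{with } |u_n|=|v_n|=\nu\text{ and } b_n\in\{0,1\}.
\]
Now delete a middle letter from $w_{n+1}$.
If $b_{n+1}=0$, then $(\rho)$ gives $b_n=0$ and $u_nv_n\le u_{n+1}v_{n+1}$.
If $b_n=b_{n+1}=1$, then $(\beta)$ gives the same inequality.
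So $b_n$ changes at most once, and while it is constant the word $u_nv_n$ can only gain $1$'s.
It follows that $(u_n,b_n,v_n)\ne(u_{n+1},b_{n+1},v_{n+1})$ for at most $4\nu+1$ values of $n\ge4\nu$.
These values and $1,\dots,4\nu$ are at most $9\nu$ thresholds that define $D$.
\end{proof}

\section{The decision problems for axioms}\label{sec:decision}

\subsection{Syntax and semantics}

We use the language $\BSTC$ of~\cite{CGW17}, which has individual variables and set variables.
Its \emph{terms} are built from set variables, $\emptyset$, and singletons $\{x\}$ of individual variables by means of $\cup$, $\cap$, $\setminus$ and $c(\cdot)$.
Terms of the form $c(T)$ are \emph{choice terms}.
The \emph{atoms} are $T=T'$ and $T\subseteq T'$, and the \emph{$\BSTC$-formulae} are their propositional combinations.
We write $x\in T$ for $\{x\}\subseteq T$, $x=y$ for $\{x\}=\{y\}$, and $y\succ x$ for $x\notin c(\{x,y\})$.
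An \emph{assignment} over a choice on $U$ maps individual variables to items and set variables to subsets of $U$.

\begin{definition}
A \emph{universal formula} is a $\BSTC$-formula preceded by universal quantifiers.
An \emph{axiom} is a universal formula $F$ without free variables.
Its \emph{size} $|F|$ is the number of nodes in the syntax tree of its quantifier-free part.
A \emph{model} of $F$ is a choice that satisfies it.
We say that $F$ \emph{implies} $G$ if every model of $F$ satisfies $G$, and that $F$ is \emph{possible} if it has models of every size.
\end{definition}

The models of an axiom form a hereditary class.
Up to renaming bound variables, universal formulae are closed under conjunction and disjunction.
We identify a finite set of axioms with its conjunction.
The classical axioms and the conditions $\R_{m,n}$ are all axioms in this sense.

\begin{definition}
For a fixed axiom $\Gamma$, we consider the following problems, whose inputs $F$ and $G$ are axioms.
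\begin{description}[nosep]
\item[$\Poss(\Gamma)$:] is $\Gamma\wedge F$ possible?
\item[$\Imp(\Gamma)$:] does $\Gamma\wedge F$ imply $G$?
\item[$\Char(\Gamma)$:] do $F$ and $\Gamma$ have the same models?
\end{description}
\end{definition}

The rest of this section proves the following result.

\begin{theorem}\label{thm:main}
Let $\Gamma\subseteq\{(\alpha),(\beta),(\gamma),(\rho)\}$.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $\Poss(\Gamma)$ is decidable if and only if $\Gamma$ contains $(\alpha)$, or $(\gamma)$, or both $(\beta)$ and $(\rho)$.
\item $\Imp(\Gamma)$ is decidable if and only if $\Gamma$ includes $\{(\alpha),(\gamma),(\rho)\}$ or $\{(\alpha),(\beta)\}$.
\item For $\Gamma\ne\emptyset$, $\Char(\Gamma)$ is decidable if and only if $\Gamma$ includes $\{(\alpha),(\beta)\}$.
\end{enumerate}
Moreover, let $m\ge n\ge1$. Then $\Poss(\R_{m,n})$ is decidable, $\Imp(\R_{m,n})$ is decidable if and only if $m\ge2$, and $\Char(\R_{m,n})$ is decidable if and only if $n\ge2$.
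\end{theorem}

The statements on possibility follow from Theorems~\ref{thm:poss} and~\ref{thm:possU}, those on implication from Theorems~\ref{thm:imp} and~\ref{thm:impU}, and those on characterization from Theorems~\ref{thm:char} and~\ref{thm:charU}.

We shall use the following notation throughout.
Suppose that an assignment falsifies the quantifier-free part of an axiom $F$ of size $k$.
Then $T_1,\dots,T_\ell$ denote the values of the arguments of the choice terms of $F$.
A \emph{core} is a nonempty set that contains the values of the individual variables and, for each false atom, an item witnessing its failure.
The individual variables, atoms and choice terms number at most $k$ altogether, and there is at least one atom, so $k\ge3$.
In particular, there is a core with at most $k-\ell$ items.

\begin{lemma}\label{lem:restrict}
In this situation, let $U'$ contain a core, and suppose that $c(T_i\cap U')=c(T_i)\cap U'$ for $i=1,\dots,\ell$.
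Then the restriction of $c$ to $U'$ violates $F$.
\end{lemma}

\begin{proof}
Intersect the values of the set variables with $U'$.
By induction, the value of every term is then intersected with $U'$.
True atoms stay true, and false atoms keep their witnesses.
\end{proof}

\subsection{The possibility problem}

\subsubsection{The decidable cases}

We first show that the thresholds of a tame rule can be made small enough to be written down.
Observe that if $\Theta\subseteq[1,q]$, then $(i,j)$ and $(\min(i,q),\min(j,q))$ have the same signature.

\begin{lemma}\label{lem:short}
Let $q\ge1$ and $\Theta\subseteq[1,q]$.
If a $\Theta$-definable rule violates an axiom of size $k$, then it does so on a list with at most $2kq$ items.
\end{lemma}

\begin{proof}
Take a falsifying assignment.
Let $U'$ consist of a core with at most $k-\ell$ items, together with the first $q$ and the last $q$ items of each $T_i$ (all of $T_i$ if it is shorter).
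An item of $T_i\cap U'$ has positions with the same signature in $T_i$ and in $T_i\cap U'$.
So Lemma~\ref{lem:restrict} applies.
\end{proof}

\begin{lemma}\label{lem:gap}
Let $D$ be a rule satisfying an axiom $F$ of size $k$.
Suppose that $|\Theta|\le s$ and that $D$ is $\Theta$-definable up to $(2k)^{s+1}$.
Then $F$ is satisfied by a $\Theta'$-definable rule, for some $\Theta'\subseteq\Theta\cap[1,(2k)^s]$.
\end{lemma}

\begin{proof}
One of the $s+1$ disjoint intervals $(q,2kq]$, with $q=1,2k,\dots,(2k)^s$, misses $\Theta$.
Fix this $q$ and put $\Theta'=\Theta\cap[1,q]$.
Then $D$ is $\Theta'$-definable up to $2kq$. Let
\[
D'=\{(i,j):(\min(i,q),\min(j,q))\in D\}.
\]
The truncated pairs have sum at most $2q<2kq$.
So membership in $D'$ depends only on the $\Theta'$-signature, and $D'$ agrees with $D$ when $i+j<2kq$.
A pair of $D'$ with sum $2q$ has a coordinate that is at least $q$, and increasing this coordinate keeps the pair in $D'$.
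Hence $D'$ meets every diagonal and is a rule.
If $D'$ violated $F$, then by Lemma~\ref{lem:short} it would do so on a list with at most $2kq$ items.
On such a list $c_{D'}=c_D$, a contradiction.
\end{proof}

We describe a $\Theta$-definable rule by its thresholds, written in binary, and the table of its selected signatures.
The lists in Lemma~\ref{lem:short} may then be exponentially long.
We compress them by the exchange argument of Eisenbrand and Shmonin~\cite{ES06}.

\begin{lemma}\label{lem:np}
Given an axiom $F$ and the description of a $\Theta$-definable rule $D$, the problem whether $D$ violates $F$ is in $\mathrm{NP}$.
\end{lemma}

\begin{proof}
Let $k=|F|$ and $q=\max(\Theta\cup\{1\})$.
Take a falsifying assignment on a list with at most $2kq$ items, and a core with at most $k$ items.
The \emph{type} of an item is the set of terms of $F$ whose value contains it.
A nonempty sequence of types comes from an assignment if and only if the following conditions hold:
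\begin{itemize}[nosep]
\item each type omits $\emptyset$ and respects the Boolean operators;
\item each term $\{x\}$ belongs to exactly one entry;
\item each choice term belongs to exactly the entries that $D$ selects among those containing its argument.
\end{itemize}
The truth values of the atoms depend only on which types occur.

Along each $T_i$, the signature of the position changes at most $2|\Theta|$ times.
So we can cut the list into polynomially many intervals such that each core item forms an interval by itself and, for each $i$, the members of $T_i$ in one interval have the same signature in $T_i$.

Let $I$ be an interval outside the core.
Replace it by any sequence, possibly empty, of types occurring in $I$ that has as many members of each $T_i$ as $I$ has.
The new members of $T_i$ occupy the positions of the old ones, which were all selected or all rejected.
So the three conditions are preserved.
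The atoms keep their truth values, since the core is kept and no new type appears.

Choose a replacement with the least number $r$ of distinct types.
To each set of these types associate the vector in $\{0,\dots,r\}^\ell$ that counts, for each $i$, how many of them belong to $T_i$.
If $2^r>(r+1)^\ell$, two different sets have the same vector.
Removing their common part, we get disjoint sets $P\ne\emptyset$ and $Q$ with the same vector.
Let $\mu$ be the least multiplicity of a type in $P$.
Subtract $\mu$ from the multiplicities in $P$ and add $\mu$ to those in $Q$.
This gives a replacement with fewer types, which is impossible.
Hence $2^r\le(r+1)^\ell$, and $r$ is polynomial in $\ell$.
By minimality, each type used belongs to some $T_i$, so its multiplicity is at most $2kq$.

Do this for every interval outside the core, listing equal types consecutively.
The result has polynomially many runs, whose lengths we write in binary.
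It can be checked in polynomial time, because the positions of a run in $T_i$ split into at most $2|\Theta|+1$ easily computed ranges of constant signature.
\end{proof}

\begin{theorem}\label{thm:poss}
Let $\Gamma$ be an axiom that implies $(\alpha)$, or implies $(\gamma)$, or implies both $(\beta)$ and $(\rho)$.
Let $F$ be an axiom, $k=|\Gamma\wedge F|$ and $s=9(2k)^4$.
Then $\Gamma\wedge F$ is possible if and only if it is satisfied by a rule definable with at most $s$ thresholds, none larger than $(2k)^s$.
Moreover, $\Poss(\Gamma)$ is in $\Sigma_2^p$.
\end{theorem}

\begin{proof}
Sufficiency is clear.
If $\Gamma\wedge F$ is possible, then some rule satisfies it, by Lemma~\ref{lem:ramsey}.
This rule is tame, by Theorems~\ref{thm:alpha}--\ref{thm:betarho}. Let $\nu$ be as in the definition of tameness.
If $\nu>(2k)^4$, apply Lemma~\ref{lem:gap} with three thresholds.
Otherwise the rule is definable with at most $s$ thresholds, and we apply Lemma~\ref{lem:gap} to these.

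To decide $\Poss(\Gamma)$, guess the thresholds and the table, which have polynomial size.
With $q=\max(\Theta\cup\{1\})$, they describe a rule if and only if every diagonal $i+j=n\le2q$ is met.
This condition is in $\mathrm{coNP}$, since the signatures on a given diagonal can be listed in polynomial time.
By Lemma~\ref{lem:np}, so is the condition that the rule satisfies $\Gamma\wedge F$.
\end{proof}

\begin{remark}
Decidability extends beyond universal sentences.
Let $\Gamma$ be as in Theorem~\ref{thm:poss}, and let $\Phi$ be a sentence with arbitrary quantifiers over items and menus.
One can decide whether, for every size, $\Gamma$ has a model all of whose restrictions satisfy $\Phi$.
A negative answer is witnessed by a single size.
A positive answer is witnessed by a rule, by Lemma~\ref{lem:ramsey}, and this rule is $\Theta$-definable for some $\Theta$, since it is tame.
For such a rule $c_D$ is definable in the monadic second-order language of lists, so the witness can be verified by B\"uchi's decision procedure for finite linear orders~\cite{Buc60}.
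It suffices to search for both kinds of witnesses in parallel.
\end{remark}

\subsubsection{Lower bounds under $(\alpha)$}

For $r\ge2$, let $\Sing_r$ be the axiom stating that exactly one item is selected from each menu with more than $r$ items.
Let $\Ord_r(x_1,\dots,x_{2r+1})$ state that the $x_i$ are distinct and that $c(\{x_i,\dots,x_{2r+1}\})=\{x_i\}$ for $i=1,\dots,r+1$.
Both have size $O(r^2)$.
In a model of $\Sing_r$ with $2r+1$ items, some tuple satisfies $\Ord_r$: one removes the selected item repeatedly.

Call a choice on a list \emph{$r$-simple} if it selects all items from menus of size less than $r$, only the first item from menus of size greater than $r$, and at least the first item from menus of size $r$.
Every $r$-simple choice satisfies $(\alpha)$ and $\Sing_r$. In such a choice, $\Ord_r$ forces $x_1<\dots<x_{r+1}$.

\begin{theorem}\label{thm:hard}
The problem $\Poss(\alpha)$ is $\Sigma_2^p$-complete.
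\end{theorem}

\begin{proof}
We reduce from the truth of quantified Boolean formulae $\exists p_2\dots p_r\,\forall q_1\dots q_t\,\psi$, which is $\Sigma_2^p$-complete~\cite{Sto76}.
Obtain $\psi^*$ from $\psi$ by replacing $p_i$ with $x_i\in c(\{x_1,\dots,x_r\})$ and $q_j$ with $x_1\in Q_j$, where the $Q_j$ are set variables.
Let $F$ be the conjunction of $\Sing_r$ and the universal closure of $\Ord_r\Rightarrow\psi^*$.
In a model of $F$ with $2r+1$ items, a tuple satisfying $\Ord_r$ gives values of the $p_i$ for which $\forall\bar q\,\psi$ holds.
Conversely, given such values, take the $r$-simple choices that select the $i$-th item of a menu of size $r$ exactly when $p_i$ is true ($2\le i\le r$).
They satisfy $(\alpha)$ and $F$.
\end{proof}

\begin{example}
We show that the first size at which an impossibility appears has no elementary bound.
For $r\ge4$, let $F_r$ consist of $(\alpha)$, $\Sing_r$ and the universal closure of
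\[
\Ord_r\ \Longrightarrow\ \bigvee_{i=2}^{4}\neg\big(x_i\in c(\{x_1,\dots,x_r\})\iff x_{i+1}\in c(\{x_2,\dots,x_{r+1}\})\big).
\]
In a rule satisfying $(\alpha)$ and $\Sing_r$, deleting any $0$ from $w_{n+1}$ gives $w_n$ for $n>r$.
So the rule selects the same end of all menus of size greater than $r$.
Then an increasing or a decreasing tuple satisfies $\Ord_r$, and it falsifies the conclusion.
By Lemma~\ref{lem:ramsey}, $F_r$ is not possible.

Now put $N_r=8$ and $N_j=2^{N_{j+1}/2}$ for $1\le j<r$.
We color the increasing $j$-tuples of a list of length $N_1$ with $N_j$ colors, so that $(x_1,\dots,x_j)$ and $(x_2,\dots,x_{j+1})$ get different colors whenever $x_1<\dots<x_{j+1}$.
For $j=1$, give all items different colors.
To pass from $j$ to $j+1$, we use the color reduction of Cole and Vishkin~\cite{CV86}.
Write the old colors as strings of $N_{j+1}/2$ bits.
Color $(x_1,\dots,x_{j+1})$ by the first place where the colors of its initial and final $j$-tuples differ, together with the bit of the initial one in that place.
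If two consecutive $(j+1)$-tuples get the same place, they get different bits, as required.
Finally, encode the eight colors of the $r$-tuples by selecting or rejecting their second, third and fourth items.
This gives an $r$-simple model of $F_r$ of size $N_1$.
Here $N_1$ is a tower of exponentials of height $\Omega(r)$, while $|F_r|=O(r^2)$.
\end{example}

\subsubsection{The undecidable cases}

Each of $(\beta)$ and $(\rho)$ alone allows a rule to store an arbitrary sequence of bits.
Addition with a free unary predicate is a known source of undecidability (see~\cite{Hal91}).
Unions of disjoint menus only provide sums of \emph{distinct} variables, so we give a direct reduction.

A \emph{domino system} is a finite set of tiles with two binary relations $\mathcal H$ and $\mathcal V$.
A \emph{tiling} is a map $\tau$ from $\N^2$ to the tiles such that $(\tau(a,b),\tau(a+1,b))\in\mathcal H$ and $(\tau(a,b),\tau(a,b+1))\in\mathcal V$ for all $a,b$.
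It is \emph{periodic} if it is periodic in both coordinates.
The existence of a tiling is undecidable~\cite{Ber66}, and so is the existence of a periodic tiling~\cite{GK72}.

\begin{theorem}\label{thm:possU}
If $\Gamma$ is empty, or consists of $(\beta)$ alone or of $(\rho)$ alone, then $\Poss(\Gamma)$ is undecidable.
\end{theorem}

\begin{proof}
Let $\chi(A)$ be the formula $c\big(c(A)\cup c(A\setminus c(A))\big)=c(A)$ in the case of $(\beta)$, and the formula $c(A)=A$ in the other two cases.
For a rule $D$, the truth value of $\chi(A)$ depends only on $n=|A|$. Call it $b_D(n)$.

Every sequence of bits $b(3),b(4),\dots$ arises in this way from a rule satisfying $\Gamma$.
For $(\beta)$, select only the first item if $n\le2$ or $b(n)=1$, and only the last item otherwise.
For the other cases, select everything if $n\le2$ or $b(n)=1$, and everything but the first item otherwise.
This satisfies $(\rho)$, because $c(B)\subseteq A\subseteq B$ forces $A=B$ or $A=c(B)$.

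A \emph{clause} is a propositional combination of statements $b(t+\sum_{i\in I}x_i)=1$, with constants $t\ge3$, in which the variables $x_1,\dots,x_r$ are universally quantified over $\N$.
We translate a clause into an axiom by quantifying over pairwise disjoint menus $X_1,\dots,X_r$ and sufficiently many distinct items $z_1,z_2,\dots$ outside them, and replacing each such statement with $\chi(\{z_1,\dots,z_t\}\cup\bigcup_{i\in I}X_i)$.
A rule $D$ satisfies the translation if and only if $b_D$ satisfies the clause.
By Lemma~\ref{lem:ramsey}, finitely many clauses have a common solution $b$ if and only if their translations are possible together with $\Gamma$.

It remains to express the existence of a tiling by clauses.
As colors take the tiles and three more symbols $\mathsf e$, $\mathsf o$ and \emph{blank}, and number them $0,\dots,p-1$.
Give color $j$ the codeword $110\,0^j\,1\,0^{p-j}$, of length $L=p+4$.
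Say that a number $s$ \emph{has color $j$} if $b(s+3)\cdots b(s+L+2)$ is this codeword.
Let $E$ state that each of $x_1,\dots,x_4$, and each sum of two different variables among them, has color $\mathsf e$ or $\mathsf o$.
Put $\sigma=x_1+x_2+x_3+x_4$. The clauses are the following.
\begin{enumerate}[label=(\roman*),nosep]
\item $L$ has color $\mathsf e$, and $2L$ has color $\mathsf o$.
\item If $E$ holds, then $\sigma$ has the same color as $x_1$.
\item If $E$ holds, $x_1$ has color $\mathsf e$ and $y$ has color $\mathsf o$, then $x_1+y$ and $\sigma+y$ have colors that form a pair in $\mathcal H$.
\item The same as (iii), with $\mathsf e$ and $\mathsf o$ exchanged and $\mathcal V$ in place of $\mathcal H$.
\end{enumerate}

Suppose that $b$ is a solution.
Applying (ii) with all $x_i$ equal to $2^nL$, we see by induction that $2^nL$ has color $\mathsf e$ for even $n$ and color $\mathsf o$ for odd $n$.
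By (iii) and (iv), the colors of the numbers $(4^a+2\cdot4^{a'})L$, for $(a,a')\in\N^2$, form a tiling.

Conversely, let $\tau$ be a tiling.
Assign $\mathsf e$ to the numbers $4^a$, assign $\mathsf o$ to the numbers $2\cdot4^{a'}$, assign $\tau(a,a')$ to $4^a+2\cdot4^{a'}$, and leave all other numbers blank.
Let $b(3)b(4)\cdots$ be the concatenation of the codewords assigned to $0,1,2,\dots$.
The factor $11$ occurs only at the start of a codeword.
So only multiples of $L$ have a color, and $nL$ has the color assigned to $n$.
A sum of two powers of $2$ is a power of $2$ only when they are equal.
Hence $E$ forces $x_1=\dots=x_4=2^nL$ for some $n$, and (i)--(iv) hold.
\end{proof}

\subsection{The implication problem}

\subsubsection{Partial orders}

\begin{theorem}\label{thm:imp}
If a choice rationalizable by a partial order violates an axiom $G$ of size $k$, then so does its restriction to some set of at most $3\cdot k!$ items.
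Consequently, $\Imp(\Gamma)$ is decidable for every axiom $\Gamma$ that implies $\R_{2,1}$.
\end{theorem}

\begin{proof}
We select maximal witnesses, as in~\cite{Fin85}.
Take a falsifying assignment.
For each $i$ and each $x\in T_i\setminus c(T_i)$, transitivity gives an item $f_i(x)\in c(T_i)$ that dominates $x$.
Let $U'$ be the closure under the partial maps $f_1,\dots,f_\ell$ of a core with at most $k-\ell$ items.
Then $c(T_i\cap U')=c(T_i)\cap U'$ for all $i$, and Lemma~\ref{lem:restrict} applies.
Successive applications of the maps produce a chain, while each $c(T_i)$ is an antichain.
So no map is used twice in a composition, and
\[
|U'|\le(k-\ell)\sum_{j=0}^{\ell}\frac{\ell!}{(\ell-j)!}\le3\cdot k!\,.
\]
By heredity, $\Gamma\wedge F$ implies $G$ if and only if all its models of size at most $3\cdot k!$ satisfy $G$.
\end{proof}

\subsubsection{Graphs that encode periodic tilings}

The remaining negative results share one construction.
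Fix a domino system with tiles $1,\dots,t$, and put $d=t+8$.
A \emph{torus} is a finite nonempty set of \emph{cells} with two commuting permutations $h,v$ and a labeling $\tau$ by tiles, such that $(\tau(z),\tau(hz))\in\mathcal H$ and $(\tau(z),\tau(vz))\in\mathcal V$ for all $z$.
A torus exists if and only if a periodic tiling does.

We turn a torus into an undirected graph.
For each cell $z$, add four new vertices forming paths $z,a,b,hz$ and $z,a',b',vz$.
Attach $1,2,3,4$ leaves to $a,b,a',b'$ respectively, and $4+\tau(z)$ leaves to $z$.
We call the result a \emph{torus graph}. Its degrees are at most $d$.
If there is a periodic tiling, then there is a bipartite torus graph, obtained by taking both periods even.

The role of a vertex that is not a leaf can be read from its number of leaves.
A finite nonempty graph is thus a torus graph if and only if each vertex has a role and the neighbors prescribed for that role, and the identity $hvz=vhz$ and the two tile constraints hold at each cell $z$.
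At each vertex these conditions depend only on the ball of radius $10$ around it.
So we can compute a finite list of rooted graphs, the \emph{forbidden balls}, with the following property: a finite nonempty graph with degrees at most $d$ is a torus graph if and only if none of its balls of radius $10$ is forbidden.

\begin{lemma}\label{lem:theta}
From a domino system and a $\BSTC$-formula $\iota(X)$, whose other variables are among $A,\bar z$, one can compute a universal formula $\theta(A,\bar z)$ with the following properties, for every choice and all values of $A,\bar z$.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item If $\theta(A,\bar z)$ holds, then the system has a periodic tiling.
\item Suppose that $A$ is the vertex set of a torus graph, and that a set $X\subseteq A$ with at least two items satisfies $\iota$ exactly when it is independent. Then $\theta(A,\bar z)$ holds.
\end{enumerate}
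\end{lemma}

\begin{proof}
Call distinct items $x,y\in A$ \emph{adjacent} if $\iota(\{x,y\})$ fails.
A \emph{certificate} for a forbidden ball consists of the following data:
\begin{itemize}[nosep]
\item distinct items of $A$, called \emph{named}, that induce a copy of the ball;
\item for each named $x$ at distance less than $10$ from the root in this copy, sets $Y_0,\dots,Y_d$ whose union is the unnamed part of $A$, such that each $Y_j$ is empty or satisfies $\iota(Y_j\cup\{x\})$.
\end{itemize}
Being a certificate is expressed by a $\BSTC$-formula. Let $\theta$ be the conjunction of these universal statements:
\begin{enumerate}[label=(\roman*),nosep]
\item $A\neq\emptyset$, and no item of $A$ is adjacent to $d+1$ items of $A$;
\item if $x_1,x_2,x_3$ are distinct items of $X\subseteq A$ and $\iota(X\setminus\{x_j\})$ holds for $j=1,2,3$, then $\iota(X)$ holds;
\item no forbidden ball has a certificate.
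\end{enumerate}

Assume $\theta$.
By (ii) and induction on size, every independent subset of $A$ with at least two items satisfies $\iota$.
By (i), $A$ is a union of $d+1$ independent sets.
If the graph had a forbidden ball, we could name its vertices and take the unnamed parts of these sets as the $Y_j$, which contradicts (iii).
So $A$ carries a torus graph, and (a) follows.

Under the hypothesis of (b), statement (i) is clear.
Statement (ii) holds because an edge inside $X$ avoids one of the three items.
A certificate shows that no named vertex at distance less than $10$ from the root has an unnamed neighbor.
It would therefore exhibit an actual forbidden ball, so (iii) holds too.
\end{proof}

We also need a supply of choices that satisfy the classical axioms other than $(\alpha)$.
For an upward closed family $\mathcal U$ of nonempty subsets of a list, let $c_{\mathcal U}$ select all of $A$ if $A\in\mathcal U$, and only the first item of any other nonempty menu $A$.

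\begin{lemma}\label{lem:upset}
The choice $c=c_{\mathcal U}$ satisfies $(\beta)$, $(\gamma)$ and $(\rho)$.
\end{lemma}

\begin{proof}
Suppose that $A\subseteq B$ and $A$ meets $c(B)$. We claim that $c(A)\subseteq c(B)$.
This is trivial if $B\in\mathcal U$.
Otherwise $A\notin\mathcal U$ and $A$ contains the first item of $B$, so $c(A)=c(B)$.
The claim gives $(\beta)$ and $(\rho)$ at once.
It gives $(\gamma)$ because $c(A\cup B)$, if nonempty, meets $A$ or $B$.
\end{proof}

\subsubsection{The undecidable cases}

A combination that includes neither $\{(\alpha),(\beta)\}$ nor $\{(\alpha),(\gamma),(\rho)\}$ falls under the next theorem.

\begin{theorem}\label{thm:impU}
If $\Gamma$ is a subset of $\{(\beta),(\gamma),(\rho)\}$, of $\{(\alpha),(\rho)\}$ or of $\{(\alpha),(\gamma)\}$, then $\Imp(\Gamma)$ is undecidable.
\end{theorem}

\begin{proof}
Given a domino system, in each case we specify $\BSTC$-formulae $\iota$ and $\varphi$.
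Let $\theta$ be given by Lemma~\ref{lem:theta}, and let $F$ and $G$ be the universal closures of $\varphi\Rightarrow\theta$ and of $\neg\varphi$.
If there is no periodic tiling, then $\theta$ never holds, so $F$ implies $G$.

Otherwise, let $W$ be the vertex set of a bipartite torus graph.
We construct a model of $\Gamma$ in which some assignment satisfies $\varphi$, and in which every such assignment has $A=W$ and fulfills the hypothesis of Lemma~\ref{lem:theta}(b).
This model satisfies $F$ and violates $G$, which completes the reduction.

\smallskip\noindent\emph{Axioms $(\beta),(\gamma),(\rho)$.}
Order $W\cup\{z^*\}$ linearly, where $z^*$ is a new item.
Let $\mathcal U$ be the upward closed family generated by $W$ and by the triples $\{x,y,z^*\}$ with $xy$ an edge.
Take the choice $c_{\mathcal U}$.
The formula $\eta(X)$ given by $c(X)=X$ expresses $X\in\mathcal U$ when $|X|\ge2$.
Let $\iota(X)$ be $\neg\eta(X\cup\{z\})$.
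Let $\varphi$ state that $z\notin A$, that $x_1,\dots,x_4$ are distinct items of $A$, and that
\[
\eta(A)\ \wedge\ \bigwedge_{j=1}^4\neg\eta(A\setminus\{x_j\}).
\]
This is satisfied with $A=W$ and $z=z^*$.
Conversely, if $\varphi$ holds, then $A$ contains a generator of $\mathcal U$, and this generator contains all four $x_j$.
So it is $W$, and $z\notin A$ forces $A=W$ and $z=z^*$.
Then $\iota$ expresses independence on the nonempty subsets of $W$.

\smallskip\noindent\emph{Axioms $(\alpha),(\rho)$.}
Keep $\mathcal U$ and add one more item $w^*$.
Put $c(B)=B\setminus\{w^*\}$ if $B\setminus\{w^*\}\in\mathcal U$, and $c(B)=B$ otherwise.
Axiom $(\alpha)$ holds because $\mathcal U$ is upward closed.
Axiom $(\rho)$ holds because at most one item is rejected from any menu.
Define $\iota$ and $\varphi$ as before, but with $w\notin c(X\cup\{w\})$ as $\eta(X)$, and add to $\varphi$ the conditions $w\notin A$ and $w\ne z$.
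Now $\eta(A)$ forces $w=w^*$.
Then $\eta$ expresses membership in $\mathcal U$ for subsets of $W\cup\{z^*\}$, and the previous argument applies.

\smallskip\noindent\emph{Axioms $(\alpha),(\gamma)$.}
Write $W=\{w_1,\dots,w_n\}$, and add items $p_1,\dots,p_{n-1},a^*,b^*$.
Let $\succ$ consist of the following pairs:
\[
w_j\succ w_i\ \text{ for each edge $w_iw_j$ with $j>i$},\qquad w_{i+1}\succ p_i,\qquad p_i\succ w_i,\qquad a^*\succ w_i,\qquad b^*\succ p_i .
\]
So far each item has at most $d+2$ dominators.
Add undominated items, each dominating a single item, until $a^*,b^*,w_1,w_n$ have exactly $d+6$, $d+5$, $d+4$, $d+3$ dominators respectively.
The relation is acyclic. Take the choice that it rationalizes.

Let $\iota(X)$ be $c(X)=X$, which expresses independence on subsets of $W$.
Let $\varphi$ state the following.
\begin{enumerate}[label=(\roman*),nosep]
\item The items $a,b,x,y$ are distinct and have at least $d+6$, $d+5$, $d+4$, $d+3$ dominators respectively, which are named by further variables.
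\item $A=A_0\cup A_1$, $a\notin A$, and $c(A_j)=A_j$ and $c(A_j\cup\{a\})=\{a\}$ for $j=0,1$.
\item $b\notin P$, $c(P)=P$ and $c(P\cup\{b\})=\{b\}$.
\item $x\in A$, $P\cap c(A\cup P)=\emptyset$, and $A_j\cap c(A_j\cup P)\subseteq\{y\}$ for $j=0,1$.
\end{enumerate}
This is satisfied when $(a,b,x,y)=(a^*,b^*,w_1,w_n)$, the sets $A_0,A_1$ are the two sides of the graph, and $P=\{p_1,\dots,p_{n-1}\}$.
Conversely, (i) forces these values of $a,b,x,y$.
Then (ii) gives $A\subseteq W$, and (iii) gives $P\subseteq\{p_1,\dots,p_{n-1}\}$.
By (iv) we have $w_1\in A$. Moreover, for $i<n$, $w_i\in A$ implies $p_i\in P$, which implies $w_{i+1}\in A$.
Hence $A=W$.
\end{proof}

\subsection{The characterization problem}

\subsubsection{Weak orders and interval orders}

To recognize a characterization of $\Gamma$, we must decide whether $F$ implies $\Gamma$, with no background assumption on the models of $F$.
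Theorem~\ref{thm:imp} does not apply.
Nor can we shrink a least counterexample by restriction, since all its proper restrictions satisfy $\Gamma$.
Instead we delete an item and transfer the irrational selection to the new universe.

\begin{theorem}\label{thm:small}
Let $F$ be an axiom of size $k$.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item If $F$ has a model that violates $\WARP$, then it has one of size at most $2k^2$.
\item If $F$ has a model that violates $\R_{2,2}$, then it has one of size less than $(2k+1)^{2k}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal K$ be the class of weak orders in case (a), and the class of interval orders in case (b).
Among the models of $F$ that are not rationalizable by a member of $\mathcal K$, take one of least size, say $c$ on $U$.
We may assume that $|U|\ge5$.
Every proper restriction of $c$ is rationalizable by a member of $\mathcal K$.
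Since $\mathcal K$ is defined by conditions on at most four items, the relation $\succ$ revealed by the pairs belongs to $\mathcal K$. Therefore
\[
c(A)=\max A\ \text{ for all } A\ne U,\qquad\text{whereas}\qquad C:=c(U)\ne\max U.
\]
Call two items \emph{alike} if both or neither belong to $C$.

\smallskip\noindent\emph{Claim.}
There is no item $y$ with a set $Z$ of $k$ other items, all alike with $y$, such that one of the following holds:
\begin{enumerate}[label=(\roman*),nosep]
\item $\up x=\up y$ and $\down y\subseteq\down x$ for all $x\in Z$;
\item $Z$ is a chain, and $x\succ y$ for all $x\in Z$.
\end{enumerate}

\smallskip
Suppose otherwise, and put $U'=U\setminus\{y\}$.
Define $c'(A)=\max A$ for $A\subsetneq U'$, and $c'(U')=C\setminus\{y\}$.
The last set is nonempty, because $y\in C$ implies $Z\subseteq C$. So $c'$ is a choice on $U'$.

For $x\in Z$ and $A\subseteq U'$, let $A^x=A\cup\{y\}$ if $x\in A$, and $A^x=A$ otherwise.
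The map $A\mapsto A^x$ embeds the Boolean algebra of subsets of $U'$ into that of $U$, and it sends $C\setminus\{y\}$ to $C$.
Moreover, the identity
\begin{equation}\label{eq:max}
\max(A^x)=(\max A)^x
\end{equation}
always holds in case (i), and it holds in case (ii) provided that $x\notin\max A$.
To see this, we may assume that $x\in A$.
In both cases $x$ dominates every item that $y$ dominates, so adding $y$ does not change which items of $A$ are maximal.
In case (i), $y$ is maximal exactly when $x$ is.
In case (ii), neither is maximal.

Apply \eqref{eq:max} to $A=U'$, taking for $x$ the bottom of $Z$ in case (ii).
Since $C\ne\max U$, we get $c'(U')\ne\max U'$.
As $|U'|\ge4$, the pairs still reveal $\succ$, so $c'$ is not rationalizable.
By minimality, some assignment over $c'$ falsifies $F$.

The individual variables and choice terms of $F$ number fewer than $k$ altogether.
So we can pick $x\in Z$ that is not the value of an individual variable and, in case (ii), lies in none of the antichains $\max T_1,\dots,\max T_\ell$.
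Then $c(T_i^{\,x})=c'(T_i)^x$ for all $i$.
This follows from \eqref{eq:max} if $T_i\ne U'$, and from $(C\setminus\{y\})^x=C$ if $T_i=U'$.
Replace the value $A$ of each set variable by $A^x$.
By induction, the value over $c$ of every term is the image of its old value under the embedding.
So all atoms keep their truth values, and $c$ violates $F$.
This contradiction proves the claim.

\smallskip
By (ii), a chain of alike items has at most $k$ members.
By (i), at most $k$ alike items have the same set of dominators: among $k+1$ such items, take as $y$ one with the smallest $\down y$.

In a weak order, each of $C$ and $U\setminus C$ therefore meets at most $k$ indifference classes, with at most $k$ items in each.
This proves (a).

In an interval order, let the \emph{depth} of $x$ be the largest size of a chain in $\up x$.
All depths are less than $2k$.
Let $n_j$ be the number of items of depth less than $j$, so that $n_0=0$.
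The sets $\up x$, for $x$ of depth $j$, are nested sets of items of smaller depth.
So there are at most $n_j+1$ of them, and each is shared by at most $2k$ items.
Hence $n_{j+1}+1\le(2k+1)(n_j+1)$, and $|U|=n_{2k}<(2k+1)^{2k}$.
\end{proof}

\begin{theorem}\label{thm:char}
The problem $\Char(\Gamma)$ is decidable for every axiom $\Gamma$ that implies $\R_{2,2}$.
An axiom of size $k$ has the same models as $\WARP$ if and only if it has the same models of size at most $2k^2$.
The problem $\Char(\WARP)$ is $\Pi_2^p$-complete.
\end{theorem}

\begin{proof}
The axioms $F$ and $\Gamma$ have the same models if and only if $F$ implies $\R_{2,2}$, $\R_{2,2}\wedge F$ implies $\Gamma$, and $\Gamma$ implies $F$.
The first condition is decidable by Theorem~\ref{thm:small}(b), and the other two by Theorem~\ref{thm:imp}.

Let $k=|F|$. If a choice satisfying $\WARP$ violates $F$, then so does a restriction with at most $k$ items.
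Indeed, we can apply Lemma~\ref{lem:restrict} to a core together with one item from each nonempty $c(T_i)$, since in a weak order any selected item dominates all rejected ones.
With Theorem~\ref{thm:small}(a), this proves the second statement.

It also shows that the failure of $\WARP$ to imply $F$ is in $\mathrm{NP}$.
By the proof of Theorem~\ref{thm:small}, a least model of $F$ violating $\WARP$ either has at most four items, or is described by a weak order on at most $2k^2$ items and the set $c(U)$.
We can guess such a model and verify $F$ in $\mathrm{coNP}$.
So $\Char(\WARP)$ is in $\Pi_2^p$.

For hardness, take a quantified Boolean formula $\exists p_1\dots p_n\,\forall q_1\dots q_t\,\psi$ with $n\ge3$.
Let $F$ state that whenever $A\subseteq B$ violate $\WARP$, the following hold:
\begin{itemize}[nosep]
\item $B$ is not contained in $\{y_1,\dots,y_n\}$, for any $y_1,\dots,y_n$;
\item exactly one item is selected from each pair in $B$;
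\item for all $x_1,\dots,x_{n+1}\in B$ with $x_i\succ x_j$ for $i<j$, and all menus $Q_1,\dots,Q_t$, the formula $\psi$ holds with $x_i\in c(B)$ for $p_i$ and $x_1\in Q_j$ for $q_j$.
\end{itemize}
This is an axiom of polynomial size, and $\WARP$ implies it.
In a least model of $F$ violating $\WARP$, the menu $B$ of a violation is the whole universe, and it has at least $n+1\ge4$ items.
The restrictions to triples satisfy $\WARP$, so $\succ$ is a linear order.
A decreasing tuple then gives values of the $p_i$ for which $\forall\bar q\,\psi$ holds.
Conversely, given such values, take the linear order $x_1\succ\dots\succ x_{n+1}$.
Maximize it on proper subsets, and select $\{x_i:p_i\text{ is true}\}\cup\{x_{n+1}\}$ from the whole universe.
This choice satisfies $F$ and violates $\WARP$.
Thus $F$ characterizes $\WARP$ if and only if the quantified Boolean formula is false.
\end{proof}

\subsubsection{The undecidable cases}

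The next theorem covers the conditions $\R_{m,1}$, and all nonempty combinations that do not contain both $(\alpha)$ and $(\beta)$.

\begin{theorem}\label{thm:charU}
The problem $\Char(\Gamma)$ is undecidable in each of the following cases:
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $\Gamma$ is an axiom that implies one of $(\alpha)$, $(\gamma)$, $(\rho)$, and holds for all choices rationalizable by a partial order of height at most two;
\item $(\beta)\in\Gamma\subseteq\{(\beta),(\gamma),(\rho)\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\iota(X)$ be $c(X)=X$ in case (a), and $X\ne A\wedge c(X)\ne X$ in case (b).
Given a domino system, let $\theta(A)$ be as in Lemma~\ref{lem:theta}.
Write $\Gamma$ as the universal closure of a $\BSTC$-formula $\varphi$.
Let the term $S$ be the union of the set variables of $\varphi$ and the singletons of its individual variables.
Let $F$ be the universal closure of $\varphi\vee\theta(S)$.
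If there is no periodic tiling, then $\theta$ never holds, and $F$ has the same models as $\Gamma$.

Otherwise, let $W$ be the vertex set of a bipartite torus graph.
In case (a), orient all edges from one side to the other, and take the choice rationalized by the resulting partial order.
In case (b), order $W$ linearly and take $c_{\mathcal U}$, where $\mathcal U$ consists of the sets that contain an edge.
Either choice satisfies $\Gamma$, by hypothesis or by Lemma~\ref{lem:upset}.
Pick an edge $xy$, with $y\succ x$ in case (a), and change the choice on the single menu $W$ by putting $c(W)=\{x\}$.

The new choice violates $\Gamma$.
In case (a), the menus $\{x,y\}\subseteq W$ violate both $(\alpha)$ and $(\rho)$.
Axiom $(\gamma)$ fails as well, because $y$ is selected from every proper subset of $W$ containing it, and $W$ is a union of two such subsets.
In case (b), the menus $\{x,y\}\subseteq W$ violate $(\beta)$.

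All proper restrictions still satisfy $\Gamma$.
So every assignment that falsifies $\varphi$ gives $S$ the value $W$.
With $A=W$, the formula $\iota$ expresses independence on all subsets of $W$ with at least two items, including $W$ itself.
Hence $\theta(W)$ holds, and the new choice satisfies $F$.
Thus $F$ and $\Gamma$ have the same models if and only if there is no periodic tiling.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have classified three basic problems about universal axioms on finite choices, for the nonempty combinations of the classical axioms and for all forms of $(m,n)$-rationalizability.
In the latter hierarchy the problems become decidable at three successive levels: possibility at $(1,1)$, implication at $(2,1)$, and characterization at $(2,2)$.
In particular, within this language an algorithm settles every conjectured impossibility theorem that assumes $(\alpha)$ or $(\gamma)$, and every proposed characterization of the maximization of a weak order, a semiorder or an interval order.

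Several questions remain.
We have not determined the exact complexity of $\Imp(\R_{2,1})$ or of $\Char(\R_{2,2})$.
Theorems~\ref{thm:char} and~\ref{thm:charU} leave open the classes of partial orders that neither consist of interval orders nor contain all orders of height two.
Our proofs for possibility and characterization use finiteness, and do not apply to infinite menus.
Finally, impossibility theorems in social choice also quantify over profiles of preferences.
It would be useful to know which axioms of consistency, if any, make them decidable.

\end{document}
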